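# VOLUME GROWTH DETERMINES GLOBAL GRAPH CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphs are often embedded in spaces of constant curvature, and one would like to know the right curvature before computing an embedding. A natural heuristic compares the growth of neighborhoods in the graph with the growth of balls in the space. This comparison is a necessary condition for an embedding to exist. We prove a converse. Suppose that a sparse graph has a perfect threshold embedding in $d$-dimensional hyperbolic space of *some* curvature, and that it passes the $d$-dimensional volume test at a curvature $c\in[-1,0]$. Then it has a perfect embedding at curvature exactly $c$ in dimension $O(d\log d)$. This determines, up to a logarithmic factor, how the required dimension depends on curvature in this range, and it gives a polynomial-time curvature estimator with a two-sided guarantee. For planar graphs, the volume test alone suffices. For arbitrary graphs, the result holds with dimension $e^{O(d)}$. We also show that the heuristic fails as $c\to-\infty$.

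## 1 INTRODUCTION

Hyperbolic spaces represent some graphs in far fewer dimensions than Euclidean spaces do (Sarkar, 2011; Nickel & Kiela, 2017). To use them, one has to choose a curvature. Prokhorenkova et al. (2020) defined the *global curvature* of a graph as the curvature that minimizes the embedding loss in a given dimension, and asked how to estimate it without embedding the graph. They showed that the Ollivier and Forman curvatures are poor estimators, observed that the optimal curvature usually approaches zero as the dimension grows, and proposed a heuristic based on volume. They left the estimation problem open.

In this paper, we solve this problem for perfect threshold embeddings of sparse graphs and curvatures in $[-1,0]$, up to a logarithmic factor in the dimension. Let $\dim_c(G)$ be the dimension that $G$ needs at curvature $c$. It has two immediate lower bounds. The first is $h(G)$, the dimension needed at the best negative curvature. The second is $D_c(G)$, an explicit quantity obtained by counting nodes in balls. We prove that

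$$\dim_c(G)=\widetilde\Theta\big(\max\{h(G),\,D_c(G)\}\big).$$

The first term does not involve $c$. So, at this accuracy, volume accounts for the entire dependence on curvature.

The volume test says nothing about a given embedding. That embedding may have arbitrarily long edges, and a graph of slow growth may spread through the space at an exponential rate. Our main step rebuilds the ambient geometry so that it expands only as fast as the graph does.

## 2 BACKGROUND AND RELATED WORK

**Threshold embeddings** Graphs are finite and connected, with at least two nodes. Dimensions are at least 2, and logarithms are natural. An embedding is *perfect* if distinct nodes are adjacent exactly when their images are at distance at most 1. We write $\dim_c(G)$ for the least dimension of a perfect embedding in the simply connected space of constant curvature $c$. The threshold-based curvature of Prokhorenkova et al. (2020) is

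$$C_d^{thr}(G)=\{c:\dim_c(G)\le d\}$$

whenever this set is nonempty. They analyzed it for stars, regular trees, cycles and cliques.

**Sphericity** The number $\dim_0(G)$ is the sphericity of Maehara (1984). Frankl & Maehara (1988) bounded it by $O(\Delta^2\log n)$ for graphs with $n$ nodes and maximum degree $\Delta$. Bläsius et al. (2026) introduced the hyperbolic sphericity $h(G)=\min_{c<0}\dim_c(G)$. Their Theorems 5–7 give

$$h(G)\le\dim_0(G),\qquad \dim_{c'}(G)\le\dim_c(G)+1\quad\text{for } c'<c\le0. \tag{1}$$

Thus, moving to a more negative curvature costs at most one dimension. We study the cost of moving in the other direction.

**Growth and dimension** Krauthgamer & Lee (2007) proved that a graph of polynomial growth with exponent $\rho$ is a subgraph of the grid with diagonals in dimension $O(\rho\log\rho)$. Bernshteyn & Yu (2023) strengthened this to a coarse embedding. These results are the flat counterpart of ours, and we adapt the multiscale method of the former. Bonk & Schramm (2000) embedded Gromov hyperbolic spaces of bounded growth in hyperbolic space after rescaling. In our setting, the graph metric need not be Gromov hyperbolic and the scale is prescribed. Weber (2019) also proposed neighborhood growth as a guide for choosing the geometry. We know of no earlier converse to the volume bound for general graphs at a prescribed negative curvature.

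## 3 GRAPH CHARACTERISTICS

**Volume dimension** Let $\alpha_k(G)$ be the largest size of an independent set contained in a ball of radius $k$ in $G$. For $c\le0$, define

$$D_c(G)=\max_{k\ge1}\frac{\log\alpha_k(G)}{\log(2k+1)+k\sqrt{-c}}.$$

A perfect embedding sends such a set to points at mutual distances above 1 inside a ball of radius $k$. The packing bound in Appendix A therefore gives $D_c(G)\le\dim_c(G)$.

**Volume-based curvature** The largest $c\le0$ with $D_c(G)\le d$ is

$$\hat c_d(G)=-\left(\max_{k\ge1}\frac1k\left[\frac{\log\alpha_k(G)}{d}-\log(2k+1)\right]^+\right)^2 .$$

This is a version of the estimator of Prokhorenkova et al. (2020). It uses all radii, takes the worst node instead of the median one, and accounts for edges inside a neighborhood by passing to an independent set.

**Sparsity** A graph is $\sigma$-*degenerate* if its nodes can be ordered so that each has at most $\sigma$ earlier neighbors. A *clique quotient* of $G$ is obtained by partitioning the nodes into cliques and contracting each clique. Let $\sigma(G)$ be the least $\sigma\ge1$ for which $G$ has a $\sigma$-degenerate clique quotient. It is at most the degeneracy of $G$. In particular, a bound on $\sigma(G)$ allows both unbounded degrees and unbounded cliques.

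## 4 GLOBAL CURVATURE AND VOLUME

### 4.1 MAIN RESULT

**Theorem 4.1.** *There is an absolute constant $C$ such that, for every graph $G$ and every $c\in[-1,0]$, the number $M=\max\{h(G),D_c(G)\}$ satisfies*

$$M\le\dim_c(G)\le C\,\sigma(G)^4\,M\log M .$$

*Moreover, $\dim_c(G)\le e^{CM}$, regardless of $\sigma(G)$.*

The proof is in Appendix B. Its idea is to take an embedding at any curvature and explore the ambient space in rounds. When the exploration comes near the geodesic between two nodes that are close in the graph, both nodes are reached in the next round, however far away they lie. Hence the arrival time varies slowly along the graph. Each round also adds the centers of all triangles reached so far. As a result, from any point the explored region is seen through just two gates, which keeps the growth under control. The arrival time then becomes the height coordinate of a new embedding.

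The term $h(G)$ cannot be omitted. Cubic expanders have $D_{-1}\le1$, but their $h$ is unbounded, because ball graphs of bounded degree and dimension have sublinear separators (Miller et al., 1997).

### 4.2 ESTIMATING THE CURVATURE

**Corollary 4.2.** *Let $d\ge h(G)$ and $\sigma=\sigma(G)$.*

1. *If $\hat c_d(G)<0$, then $C_d^{thr}(G)\subseteq(-\infty,\hat c_d(G)]$.*
2. *If $\hat c_d(G)\ge-1$, then $(-\infty,\hat c_d(G)]\subseteq C_{d'}^{thr}(G)$ for some $d'=O(\sigma^4d\log d)$.*

The first part is the packing bound. The second follows from Theorem 4.1 and (1).

For graphs of bounded degeneracy $\delta$, the estimator can be made efficient. In each ball, greedily select an independent set containing at least a $1/(\delta+1)$ fraction of the nodes, and use these sizes in place of $\alpha_k$. Part 1 holds for the resulting value $\tilde c$. So does part 2, with $d'=O_\delta(d\log d)$, since $D_{\tilde c}(G)\le d+\log(\delta+1)$. This takes polynomial time and uses no embedding.

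Since $D_{c/s^2}\le sD_c$ for $s\ge1$, we also get a quantitative form of the observation that extra dimensions reduce the need for curvature.

**Corollary 4.3.** *If $\dim_c(G)\le d$ for some $c\in[-1,0]$, then $\dim_{c/s^2}(G)=O\big(\sigma(G)^4\,sd\log(sd)\big)$ for all $s\ge1$.*

### 4.3 TWO FAMILIES OF GRAPHS

#### 4.3.1 PLANAR GRAPHS

For planar graphs, including all trees, volume is the only obstruction (see Appendix C.1).

**Theorem 4.4.** *Let $G$ be planar, $c\in[-1,0]$ and $D=\max\{2,D_c(G)\}$. Then $D\le\dim_c(G)\le CD\log D$, where $C$ is an absolute constant.*

#### 4.3.2 THICK FAN $F_q$

For $c<-1$, we have $D_{-1}\le\sqrt{-c}\,D_c$. By (1), the upper bounds of Theorem 4.1 then hold with $M=\max\{h(G),\sqrt{-c}\,D_c(G)\}$. The extra factor $\sqrt{-c}$ turns out to be necessary.

Take a path $p_1,\dots,p_q$. For each of its edges, add $q$ nodes adjacent to both ends. Finally, add one node adjacent to all others. The resulting graph $F_q$ is 3-degenerate and has $q^2+1$ nodes.

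**Theorem 4.5.** *Let $q\ge4$. Then $h(F_q)=2$, and every perfect embedding of $F_q$ in dimension $d<\frac16\log q$ has curvature below $-(q-2)^2$. In particular, at $c=-\log^2q$ we have $D_c(F_q)\le2$ but $\dim_c(F_q)\ge\frac16\sqrt{-c}$.*

The proof is in Appendix C.2. For these graphs on $n$ nodes, volume predicts a curvature of magnitude $O(\log^2n)$, while in every fixed dimension the true magnitude is $\Omega(n)$.

## 5 CONCLUSION

For sparse graphs and curvatures in $[-1,0]$, neighborhood growth determines the tradeoff between curvature and dimension up to a logarithmic factor. At strongly negative curvature it does not. Our results concern perfect embeddings, and the constants in the proof are far too large for practical use. We leave open whether the factor $\log M$ can be removed, what the right dependence on $\sigma$ is, and whether a similar theorem holds for distortion.

## REFERENCES

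P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 1983.

A. Bernshteyn and J. Yu. Large-scale geometry of Borel graphs of polynomial growth. arXiv:2302.04727, 2023.

T. Bläsius, L. Großkreutz, and J.-P. von der Heydt. Hyperbolic sphericity. arXiv:2610.01336, 2026.

M. Bonk and O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geom. Funct. Anal.*, 2000.

G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *J. Graph Theory*, 1995.

P. Frankl and H. Maehara. The Johnson–Lindenstrauss lemma and the sphericity of some graphs. *J. Combin. Theory B*, 1988.

R. Krauthgamer and J. R. Lee. The intrinsic dimensionality of graphs. *Combinatorica*, 2007.

H. Maehara. Space graphs and sphericity. *Discrete Appl. Math.*, 1984.

G. L. Miller, R. Peng, and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.

G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *J. ACM*, 1997.

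B. Nica and J. Špakula. Strong hyperbolicity. *Groups Geom. Dyn.*, 2016.

M. Nickel and D. Kiela. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

L. Prokhorenkova, E. Samosvat, and P. van der Hoorn. Global graph curvature. 2020.

R. Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

M. Weber. Neighborhood growth determines geometric priors for relational representation learning. arXiv:1910.05565, 2019.

## A GEOMETRICAL PROPERTIES OF HYPERBOLIC SPACE

Let $\mathbb H^d$ have curvature $-1$. Threshold 1 at curvature $-r^2$ is the same as threshold $r$ in $\mathbb H^d$. We write $|xy|$ for distance, $[x,y]$ for the geodesic segment, and

$$(x|y)_p=\tfrac12\big(|xp|+|yp|-|xy|\big)$$

for the Gromov product. It is 1-Lipschitz in each argument, and $0\le(x|y)_p\le(x|x)_p=|xp|$.

**Hyperbolicity** By Theorem 5.1 of Nica & Špakula (2016),

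$$e^{-(x|z)_p}\le e^{-(x|y)_p}+e^{-(y|z)_p}. \tag{2}$$

This implies the two equivalent inequalities

$$(x|z)_p\ge\min\{(x|y)_p,(y|z)_p\}-1,\qquad |xz|+|yp|\le\max\{|xy|+|zp|,\ |yz|+|xp|\}+2. \tag{3}$$

**Thin triangles** We use the following standard facts. Let $q\in[p,x]$.

- If $|pq|\le(x|y)_p$, then $q$ is within 1 of the point of $[p,y]$ at the same distance from $p$.
- If $|pq|\ge(x|y)_p$, then $q$ is within 1 of $[x,y]$.

Consequently,

$$(x|y)_p\le\operatorname{dist}(p,[x,y])\le(x|y)_p+1. \tag{4}$$

**Packing** In dimension $d$ and curvature $-r^2$, the ratio of the volumes of balls of radii $a\ge b$ is at most $(\sinh ra/\sinh rb)^d\le(\frac ab e^{r(a-b)})^d$. Hence a ball of radius $w$ contains at most $((2w+1)e^{rw})^d$ points at mutual distances at least 1. For nonnegative curvature, this holds with $r=0$. In $\mathbb H^d$, the number is also at most $e^{d(w+1)}$.

**Lemma A.1.** *For $r\ge1$ and $w\ge0$, a ball of radius $r/2+w$ in $\mathbb H^d$ is covered by at most $e^{d(w+2)}$ sets of diameter at most $r$.*

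*Proof.* Move each point toward the center by $(r-1)/2$, stopping if it gets there. The images lie in a ball of radius $w+1/2$. By volume comparison, this ball is covered by at most $(\sinh(w+\frac34)/\sinh\frac14)^d\le e^{d(w+2)}$ balls of radius $1/2$. Take their preimages. ∎

**Lemma A.2.** *Given $x_1,x_2,x_3$, the set of points $p$ with $(x_i|x_j)_p\le\theta$ for all $i\ne j$ has diameter at most $5\theta+2$.*

*Proof.* For such a point,

$$|px_1|-(x_2|x_3)_{x_1}=(x_1|x_2)_p+(x_1|x_3)_p-(x_2|x_3)_p\in[-\theta,2\theta],$$

and similarly for $x_2$. So two such points $p,p'$ satisfy $(x_i|p')_p\ge(|pp'|-3\theta)/2$ for $i=1,2$. By (3), $\theta\ge(|pp'|-3\theta)/2-1$. ∎

## B PROOF OF THEOREM 4.1 (DIMENSION AT A GIVEN CURVATURE)

The lower bound follows from (1) and Section 3. We prove the upper bounds.

### B.1 REDUCTION TO DRAWINGS

Call a map $f:V(G)\to\mathbb H^d$ an *$M$-drawing* if $d\le M$ and the following holds. For every point $p$ and every $w\ge0$, there is a set of at most $e^{M(w+2)}$ nodes such that every edge $uv$ with $(f(u)|f(v))_p\le w$ has an end at graph distance at most 1 from this set.

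**Proposition B.1.** *Let $M\ge2$, $c\in[-1,0]$ and $D_c(G)\le M$. Suppose that $G$ has an $M$-drawing and a $\sigma$-degenerate clique quotient $Q$, where $\sigma\ge1$. Suppose also that there are vectors $y_v$ of dimension at most $M$ such that nodes $u,v$ of distinct adjacent cliques are adjacent exactly when $y_u\cdot y_v\ge1$. Then $\dim_c(G)=O(\sigma^4M\log M)$.*

We first deduce Theorem 4.1. Put $d=h(G)+1$. By (1), $G$ has a perfect embedding in $\mathbb H^d$ with some threshold $r_0\ge1$. An edge whose Gromov product at $p$ is at most $w$ has an end within $r_0/2+w$ of $p$. By Lemma A.1, these ends are covered by $e^{d(w+2)}$ cliques. Choosing one node from each shows that the embedding is a $d$-drawing.

Write the image of $v$ in hyperboloid coordinates as $(x_0,x')$, and put $y_v=(\sqrt{\cosh r_0},x')/x_0$. Then $y_u\cdot y_v-1$ has the same sign as $\cosh r_0-\cosh|uv|$. So Proposition B.1 applies with $M+2$ in place of $M$.

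For the bound $e^{CM}$, it suffices to show that $\sigma(G)\le e^{O(M)}$. Fix a point $o$. In any set $S$ of embedded nodes, let $x$ be farthest from $o$. Let $p\in[x,o]$ be at distance $\min\{r_0/2,|xo|\}$ from $x$. If $p=o$, then all of $S$ is within $r_0/2$ of $p$. Otherwise, (3) shows that every neighbor $y\in S$ of $x$ satisfies $|py|+|xo|\le|xo|+r_0/2+2$. In both cases, $x$ and its neighbors in $S$ are covered by $e^{4d}$ cliques. Remove them and repeat. The chosen nodes $x$ are independent, so every closed neighborhood in $G$ is covered by $e^{4d}\alpha_1$ cliques.

Now take a maximal independent set, assign every node to an equal or adjacent member of it, and partition each class into at most $e^{4d}\alpha_1$ cliques. The quotient has maximum degree at most $e^{4d}\alpha_1\alpha_3=e^{O(M)}$, as required.

**Parameters** The rest of this appendix proves Proposition B.1. Put

$$r=\sqrt{-c},\qquad\gamma=\frac1{200\sigma},\qquad\varepsilon=\frac{\sqrt\gamma}5,\qquad\kappa=\varepsilon r,\qquad m=\left\lceil\frac{C_0(M+\log\sigma)}{\varepsilon}\right\rceil .$$

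Below, $C$ denotes absolute constants that may change from line to line and do not depend on $C_0$. The constant $C_0$ is chosen last, so $m$ exceeds any required absolute constant.

The letters $a,b$ denote nodes of $Q$. A ball in $Q$ has an independent subset containing at least a $1/(\sigma+1)$ fraction of its nodes. Therefore, for $k\ge1$,

$$|B_Q(a,k)|\le(\sigma+1)\,\alpha_{2k+1}(G)\le\big((k+1)e^{\kappa k}\big)^m. \tag{5}$$

### B.2 REBUILDING THE GEOMETRY

In Sections B.2 and B.4, assume that $\kappa>0$, and put

$$t=m^2/\kappa,\qquad R=\log t,\qquad\ell=R/\kappa\le t^2 .$$

Let $f:V(G)\to\mathbb H^d$ be the drawing. Let $\mathcal N\subset\mathbb H^d$ be a *net*, that is, a maximal set with mutual distances at least 1. For each clique $a$, choose a node $v_a\in a$ and a net point $g(a)$ within 1 of $f(v_a)$. A *link* is a pair $\{g(a),g(b)\}$ with $d_Q(a,b)\le\ell$, or a pair $\{z,z\}$ with $z\in\mathcal N$.

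**Lemma B.2.** *For every $p$, at most $t^{Cm}$ links $\{u,v\}$ satisfy $(u|v)_p\le3R$. Also, $g$ is at most $t^{Cm}$-to-one.*

*Proof.* Links $\{z,z\}$ are counted by the packing bound. For both claims, it remains to count the pairs $a,b$ with $d_Q(a,b)\le\ell$ and $(g(a)|g(b))_p\le3R$.

Join $v_a$ to $v_b$ by a walk with between 1 and $3\ell$ edges. By (2), one of these edges has Gromov product at $p$ at most $3R+2+\log3\ell\le CR$. By the definition of a drawing, both $a$ and $b$ are then within distance $4\ell$ in $Q$ of one of $t^{Cm}$ cliques determined by $p$. By (5), a ball of radius $4\ell$ has at most $t^{Cm}$ elements. ∎

A *center* of a triple $x_1,x_2,x_3$, with repetitions allowed, is a net point $z$ with $(x_i|x_j)_z\le3$ for all $i\ne j$. Fix $o\in\mathcal N$, put $A_0=\{o\}$, and define

$$E_i=\{\text{centers of triples from }A_i\},$$

$$A_{i+1}=\{\text{ends of links }\{u,v\}\text{ with }(u|v)_p\le2R\text{ for some }p\in E_i\}.$$

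This alternation is inspired by the tree partitions of Ding & Oporowski (1995), with centers playing the role of separators. We have $A_i\subseteq E_i\subseteq A_{i+1}$. By Lemmas A.2 and B.2,

$$|E_i|\le e^{Cm}|A_i|^3,\qquad|A_{i+1}|\le t^{Cm}|E_i|. \tag{6}$$

For $x,y\in\mathbb H^d$, define

$$\tau(x,y)=\min_{i\ge0,\ p\in E_i}\big(iR+(x|y)_p\big),\qquad T(x)=\tau(x,x),\qquad\rho(x,y)=e^{-\tau(x,y)}.$$

The function $T$ is the arrival time. It is 1-Lipschitz, $T(o)=0$, and $0\le\tau(x,y)\le T(x)$. By (2), $\rho$ satisfies the triangle inequality.

**Lemma B.3.** *Every link $\{u,v\}$ satisfies $T(u)\le\tau(u,v)+R$. Every net point $z$ with $T(z)<jR$ belongs to $A_j$.*

*Proof.* Let $i,p$ attain $\tau(u,v)$, and suppose that $(u|v)_p>2R$. Move from $p$ toward the nearest point of $[u,v]$ by $2R-1$, and take a net point $p'$ within 1 of the result. The link $\{p',p'\}$ shows that $p'\in E_{i+1}$. By (4),

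$$(u|v)_{p'}\le(u|v)_p-2R+3<(u|v)_p-R,$$

which contradicts minimality. Hence $(u|v)_p\le2R$, so $u\in A_{i+1}$ and $T(u)\le(i+1)R\le\tau(u,v)+R$. For the link $\{z,z\}$ we have $i<j$, which gives the second claim. ∎

**Lemma B.4 (two gates).** *For every point $y$ and every $i$, there are $p_1,p_2\in E_i$ such that each $x\in A_i$ satisfies $(y|x)_{p_1}\le2$ or $(y|x)_{p_2}\le2$.*

*Proof.* Choose $u_1,u_2\in A_i$ minimizing $(u_1|u_2)_y$. For $k=1,2$, let $S_k$ consist of the points $x\in A_i$ with $(x|u_k)_y\ge(x|u_{3-k})_y$. Then $u_k\in S_k$ and $S_1\cup S_2=A_i$. Choose $x_k\in S_k$ minimizing $s_k=(x_k|u_k)_y$, and let $q_k\in[y,u_k]$ be at distance $s_k$ from $y$.

By thinness, $q_k$ is within 1 of $[y,x]$ for every $x\in S_k$. It is within 1 of $[u_k,x_k]$, and also of $[u_1,u_2]$, since $s_k\ge(u_1|u_2)_y$. Finally, it is within 1 of the point of $[y,x_k]$ at distance $s_k$ from $y$. That point is within 1 of $[x_k,u_{3-k}]$, since $s_k\ge(x_k|u_{3-k})_y$.

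Let $p_k$ be a net point within 1 of $q_k$. By (4), it is a center of $u_1,u_2,x_k$, and $(y|x)_{p_k}\le2$ for all $x\in S_k$. ∎

Iterating (6) from the start would give a bound that deteriorates with every round. The gates allow us to restart the count at any round.

**Lemma B.5 (growth).** *For every point $y$ and every integer $j\ge0$, at most $t^{Cm}$ net points $z$ satisfy $T(z)<jR$ and $\tau(y,z)\ge(j-25)R$.*

*Proof.* All these points lie in $A_j$. For $j\le26$, use (6). Otherwise, put $i=j-26$ and take the gates $p_1,p_2\in E_i$ of Lemma B.4. Call $x$ *$s$-hidden* if $(y|x)_p\le s$ for some gate $p$. By (3), for a gate $p$,

$$(y|x)_p\le s\ \text{ and }\ z\text{ is not }(s+1)\text{-hidden}\quad\Longrightarrow\quad(z|x)_p\le s+1. \tag{7}$$

We go through the sets $A_i,E_i,A_{i+1},\dots,A_j$ in order. We maintain a number $s$ and a list $Z$ that contains both gates and has size at most $t^{Cm}$, such that every point of the current set is $s$-hidden or listed. Initially, $s=2$ and $Z=\{p_1,p_2\}$. Each of the 52 steps increases $s$ by 1 and lists the points that are not $(s+1)$-hidden. We must bound their number.

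*Adding centers.* Let $z$ be a center of $x_1,x_2,x_3$ that is not $(s+1)$-hidden. If $x_k\in Z$, put $x_k'=x_k$. Otherwise, let $x_k'$ be a gate hiding $x_k$. By (7), in both cases

$$|zx_k'|+|x_k'x_k|\le|zx_k|+2s+2 .$$

For $k\ne l$, add two such inequalities and use $|x_kx_l|\le|x_kx_k'|+|x_k'x_l'|+|x_l'x_l|$. This gives

$$(x_k'|x_l')_z\le(x_k|x_l)_z+2s+2\le2s+5 .$$

By Lemma A.2, there are at most $e^{Cm}|Z|^3$ such points $z$.

*Adding ends of links.* Let $(u|v)_x\le2R$, where $x$ is in the current set and $u$ is not $(s+1)$-hidden. If $x\notin Z$, let $p$ be a gate hiding $x$. The triangle inequality and (7) give

$$(u|v)_p\le(u|x)_p+(u|v)_x\le s+1+2R\le3R.$$

So in all cases the link has Gromov product at most $3R$ at a listed point. By Lemma B.2, there are at most $t^{Cm}|Z|$ such points $u$.

The number of steps is constant, so the final list has size at most $t^{Cm}$. An $s$-hidden point $z$ has $\tau(y,z)\le iR+s<(j-25)R$. Hence all points in the statement are listed. ∎

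### B.3 SEPARATING PRESCRIBED PAIRS

The next lemma uses random shifts in the style of Miller et al. (2013).

**Lemma B.6.** *Let $k\ge2$ be an integer and $s\ge8k$. Let $X$ be a finite metric space whose balls of radius $s^5$ have at most $s^k$ points. Let $\mathcal P$ be a set of pairs at distance above $s^5$, with each point in at most $s^k$ pairs. Then there is a 1-Lipschitz map $\phi:X\to\ell_\infty^{5k}$ with $\|\phi\|_\infty\le s^5/4$ such that $\|\phi(x)-\phi(y)\|_\infty\ge s^2$ for all $\{x,y\}\in\mathcal P$.*

*Proof.* Put $S=s^5/4$. Take independent variables $\Gamma_z$ with $\Pr(\Gamma_z\le u)=\exp(-e^{-u})$, and let $\xi_z$ be $s^3\Gamma_z$ truncated to $[-S,S]$. The function

$$\varphi(x)=\max_z\big(\xi_z-\operatorname{dist}(x,z)\big)$$

is 1-Lipschitz and takes values in $[-S,S]$. The maximum can be restricted to the ball $B(x,2S)$.

Truncation occurs in this ball with probability at most $2s^ke^{-s^2/4}\le1/s$. Without truncation, the maximum over the ball is distributed as a translate of $s^3\Gamma_z$, so its density is at most $1/(es^3)$. Thus $\varphi(x)$ falls in any given interval of length $2s^2$ with probability at most $2/s$. For $\{x,y\}\in\mathcal P$, the values $\varphi(x)$ and $\varphi(y)$ are independent.

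Let $\phi$ consist of $5k$ independent copies of $\varphi$. A pair fails with probability at most $(2/s)^{5k}\le s^{-10k/3}$. It shares variables with at most $2s^{2k}$ pairs, including itself. Since $2e\,s^{-4k/3}\le1$, the Lovász local lemma gives an outcome with no failure. ∎

### B.4 HYPERBOLIC COORDINATES

**Lemma B.7.** *There are points $P_a$ in a hyperbolic space of dimension at most $Cm$ such that $|P_aP_b|\le2\kappa$ for adjacent $a,b$, and for every $a$ at most $t^{Cm}$ cliques $b$ satisfy $|P_aP_b|\le1$.*

*Proof.* We embed $\sqrt\rho$ by summing over scales, following Assouad (1983). We then add a height coordinate, following Bonk & Schramm (2000).

*One scale.* Let $\rho^\circ$ be the metric obtained by setting $\rho$ to zero on the diagonal. For $j\ge0$, give the finite set $X_j=\{z\in\mathcal N:T(z)\le jR+1\}$ the metric $t^j\rho^\circ$. By Lemma B.5, its balls of radius $t^8$ have at most $t^{Cm}$ points. Apply Lemma B.6 with $s=t$ to the pairs at distance in $(t^5,t^8]$. Extend each coordinate to $(\mathbb H^d,t^j\rho^\circ)$, keeping its Lipschitz constant and its bound, by McShane's extension and truncation. Call the resulting map $\phi_j$.

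Suppose that $T(x)\ge jR$. Let $x'$ be the first point with $T(x')=jR$ on the geodesic from $x$ to $o$. By (4),

$$\tau(x,x')\ge\min_{[x,x']}T-1=jR-1 .$$

So a net point $\pi_j(x)$ within 1 of $x'$ lies in $X_j$ and satisfies $t^j\rho(x,\pi_j(x))\le e^2<8$.

*All scales.* Let $\Phi=(\Phi_0,\dots,\Phi_{13})$, where $\Phi_i=\sum_{j\equiv i\ (\mathrm{mod}\ 14)}t^{-j/2}\phi_j$. Write $\rho=\rho(x,y)$. Then

$$\|\Phi(x)-\Phi(y)\|_\infty\le\sum_{j\ge0}t^{-j/2}\min\{t^5,t^j\rho\}\le t^3\sqrt\rho. \tag{8}$$

We also claim that

$$\min\{T(x),T(y)\}\ge\tau(x,y)+7R\quad\Longrightarrow\quad\|\Phi(x)-\Phi(y)\|_\infty\ge t^{-4}\sqrt\rho. \tag{9}$$

Choose $j$ with $t^j\rho\in(t^6,t^7]$. Then $T(x),T(y)\ge jR$, and $\pi_j(x),\pi_j(y)$ form one of the separated pairs. Hence $\|\phi_j(x)-\phi_j(y)\|_\infty\ge t^2-16$. The other indices in the residue class of $j$ contribute at most

$$t^{-j/2}\sum_{k\ge1}\big(t^{5-7k}+t^{7-7k}\big)\le3t^{-j/2}.$$

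The total is therefore at least $t^{-j/2}\ge t^{-4}\sqrt\rho$, which proves (9).

*Height.* Write $T(a)$ for $T(g(a))$, and similarly for $\tau$, $\rho$ and $\Phi$. By Lemma B.3, $T(a)\le T(b)+R$ whenever $d_Q(a,b)\le\ell$. Cutting a shortest path into pieces of length $\lfloor\ell\rfloor$ gives $T(a)\le T(b)+R+2\kappa\,d_Q(a,b)$ for all $a,b$. Therefore

$$H(a)=\min_b\big(T(b)+2\kappa\,d_Q(a,b)\big)$$

is $2\kappa$-Lipschitz and satisfies $T-R\le H\le T$. In the upper half-space model, put

$$P_a=\big(t^{-6}\Phi(a),\ e^{-H(a)/2}\big).$$

For adjacent $a,b$, Lemma B.3 gives $\rho(a,b)\le te^{-H(a)}$. Travel from $P_a$ to $P_b$ first horizontally and then vertically. By (8), the first part has length at most $\sqrt{Cm}\,t^{-5/2}\le\kappa$. The second has length at most $\kappa$.

Now let $|P_aP_b|\le1$. Then $|H(a)-H(b)|\le2$, so $|T(a)-T(b)|\le2R$. Also,

$$\|\Phi(a)-\Phi(b)\|_\infty\le t^6\sinh(1)\,e^{-H(a)/2}\le t^7e^{-T(a)/2}.$$

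If the hypothesis of (9) holds, this gives $\tau(a,b)\ge T(a)-22R$. If it fails, then $\tau(a,b)\ge T(a)-9R$. So Lemma B.5 with $j=\lfloor T(a)/R\rfloor+3$ leaves at most $t^{Cm}$ possibilities for $g(b)$. Lemma B.2 then bounds the number of cliques $b$. ∎

### B.5 EUCLIDEAN COORDINATES

The bound $t^{Cm}$ grows as $\kappa\to0$. We remove this dependence by using doubly exponential scales, as in Krauthgamer & Lee (2007). From now on, we also allow $\kappa=0$. In that case, $P$ is a constant map and $1/\kappa=\infty$. Unmarked norms are Euclidean.

**Lemma B.8.** *There are vectors $\psi_a$ of dimension at most $Cm$ with $\|\psi_a\|\le1/\kappa$ and $\|\psi_a-\psi_b\|\le1$ for adjacent $a,b$, such that for every $a$ at most $\Lambda=m^{Cm}$ cliques $b$ satisfy*

$$|P_aP_b|\le1\quad\text{and}\quad\|\psi_a-\psi_b\|\le m. \tag{10}$$

*Proof.* If $1/\kappa<m^{10}$, then $t\le m^{12}$, and we take $\psi=0$. Otherwise, put $s_j=m^{2^{j+1}}$ and use the indices $j\ge0$ with $s_j^5\le1/\kappa$. Let $\mathcal P_j$ consist of the pairs with

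$$|P_aP_b|\le1\quad\text{and}\quad s_j^5<d_Q(a,b)\le s_j^{10}.$$

If $j$ is the last index, omit the upper bound on $d_Q(a,b)$.

By (5), balls of radius $s_j^5$ have at most $s_j^{Cm}$ elements. Each clique lies in at most $s_j^{Cm}$ pairs of $\mathcal P_j$. For the last index, this follows from Lemma B.7, since then $t\le s_j^{11}$. For the other indices, it follows from (5). Lemma B.6 with $s=s_j$ now gives maps $\phi_j$. We take $\phi_j=0$ when $\mathcal P_j$ is empty.

Let $\psi$ consist of the four blocks $\sum_{j\equiv i\ (\mathrm{mod}\ 4)}\phi_j/s_j$. Its Lipschitz constant is at most $2\sqrt{Cm}/m^2\le1$. If there is a last index $J$, then $\|\psi_a\|\le\sqrt{Cm}\,s_J^4\le1/\kappa$.

For a pair in $\mathcal P_j$, the term with index $j$ contributes at least $s_j$ in the maximum norm. Earlier terms of its block contribute at most $s_j^{1/4}$, and later ones at most $2s_j^{10}/s_j^{16}$. So $\|\psi_a-\psi_b\|\ge s_j/2>m$. Hence (10) implies $d_Q(a,b)\le m^{10}$, and (5) finishes the proof. ∎

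### B.6 MAKING THE EMBEDDING PERFECT

Call $a,b$ *conflicting* if (10) holds. Equal or adjacent cliques are conflicting. We will give each node $v$ a unit vector $w_v$. Below, $u$ and $v$ are distinct nodes with $u\in a$ and $v\in b$.

**Combining the coordinates** For $r>0$, put

$$K=\cosh r-1,\qquad\Psi_a=\Big(\varepsilon\psi_a,\sqrt{4/r^2-\|\varepsilon\psi_a\|^2}\Big),\qquad\lambda^2=1+K\Big(\frac4{r^2}+\frac1{1-\gamma}\Big)\le4 .$$

Since $\|\varepsilon\psi_a\|\le1/r$, the map $\varepsilon\psi_a\mapsto\Psi_a$ is $\sqrt{4/3}$-Lipschitz. Write $P_a$ in hyperboloid coordinates. The point

$$X_u=\Big(\lambda P_a,\ \sqrt K\,\Psi_a,\ \sqrt{K/(1-\gamma)}\,w_u\Big)$$

lies on the unit hyperboloid of a larger dimension, and

$$\frac{\cosh|X_uX_v|-1}{K}=\theta_{ab}+\frac{1-w_u\cdot w_v}{1-\gamma}, \tag{11}$$

where

$$\theta_{ab}=\lambda^2\,\frac{\cosh|P_aP_b|-1}{K}+\frac{\|\Psi_a-\Psi_b\|^2}2 .$$

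For $r=0$, put $X_u=(\varepsilon\psi_a,\,w_u/\sqrt{1-\gamma})/\sqrt2$ and $\theta_{ab}=\varepsilon^2\|\psi_a-\psi_b\|^2/2$. Then $\|X_u-X_v\|^2$ equals the right side of (11).

In both cases, the embedding is perfect provided that

$$u\sim v\iff w_u\cdot w_v\ge\beta_{ab}:=\gamma+(1-\gamma)\theta_{ab}. \tag{12}$$

We have $\beta_{ab}\ge\beta_{aa}=\gamma$. For adjacent cliques, the inequality $\cosh(2\varepsilon r)-1\le4\varepsilon^2K$ gives $\theta_{ab}\le17\varepsilon^2\le\gamma$, so $\beta_{ab}\le2\gamma$. For non-conflicting cliques, $\beta_{ab}>1$, because $r\le1$ and $\varepsilon m\ge2$.

**Almost orthogonal vectors** Call distinct cliques $p,q$ *related* if $d_Q(p,a)\le1$ and $d_Q(q,b)\le1$ for some conflicting $a,b$. Each clique is related to at most $\Lambda^3$ others. Color this relation properly with $\Lambda^3+1$ colors, and assign a random normalized sign vector to each color. By Hoeffding's inequality, we obtain unit vectors $\mathbf e_a$ of dimension $O(\gamma^{-2}\log\Lambda)$ with $|\mathbf e_p\cdot\mathbf e_q|\le\gamma/4$ for all related $p,q$.

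**Prescribing inner products** Choose $\eta>0$ with $\eta\max\{1,\max_v\|y_v\|^2\}\le\gamma/8$. Order $Q$ so that the set $N(a)$ of earlier neighbors of each $a$ has size at most $\sigma$. In this order, we construct

$$z_a=\tfrac12\mathbf e_a+\sum_{p\in N(a)}x_{ap}\mathbf e_p,\qquad|x_{ap}|\le5\gamma,$$

such that $z_a\cdot z_b=\beta_{ab}-\eta$ for all $b\in N(a)$. The bound on the coefficients gives $\sum_p|x_{ap}|\le1/40$.

The requirement on $z_a$ is the square linear system

$$\sum_{p\in N(a)}(\mathbf e_p\cdot z_b)\,x_{ap}=\beta_{ab}-\eta-\tfrac12\,\mathbf e_a\cdot z_b,\qquad b\in N(a).$$

The vector $\mathbf e_a$ does not occur in the sum defining $z_b$, so each right side has absolute value at most $2\gamma+\gamma/8$. The matrix differs from $\frac12I$ by a matrix whose absolute row sums are at most $1/40+\sigma\gamma/4<0.03$. So the system has a solution with $|x_{ap}|\le2.125\gamma/0.47<5\gamma$, which completes the induction. Note that $0.475\le\|z_a\|\le0.525$.

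**The vectors $w_u$** Color $Q$ properly with $\sigma+1$ colors, and let $\chi_a\in\mathbb R^{\sigma+1}$ be the basis vector of the color of $a$. Put

$$w_u=\big(z_a,\ \sqrt\eta\,y_u,\ \mu_u\,\mathbf e_a\otimes\chi_a\big),$$

where $\mu_u\in[0,1]$ is chosen to make $w_u$ a unit vector. We check (12) in four cases.

- If $a=b$, then $u\sim v$ and $w_u\cdot w_v\ge0.475^2-\gamma/8>\gamma=\beta_{aa}$.
- If $a,b$ are adjacent, then $w_u\cdot w_v-\beta_{ab}=\eta(y_u\cdot y_v-1)$. This is nonnegative exactly when $u\sim v$.
- If $a,b$ are distinct, non-adjacent and conflicting, then the sums for $z_a$ and $z_b$ share only indices in $N(a)\cap N(b)$. Hence $w_u\cdot w_v\le25\sigma\gamma^2+\gamma/4+\gamma/8+\gamma/4<\gamma\le\beta_{ab}$.
- If $a,b$ are not conflicting, then $u\not\sim v$ and $w_u\cdot w_v\le1<\beta_{ab}$.

So the embedding is perfect. Its dimension is

$$O\big(m+\sigma\gamma^{-2}\log\Lambda\big)=O(\sigma^3m\log m)=O(\sigma^4M\log M),$$

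since $m=O(\sqrt\sigma(M+\log\sigma))$. This proves Proposition B.1 and Theorem 4.1. ∎

## C CURVATURE OF PARTICULAR GRAPHS

### C.1 PROOF OF THEOREM 4.4 (PLANAR GRAPHS)

We apply Proposition B.1 with $Q=G$, $\sigma=5$ and $y_v=1\in\mathbb R$. It suffices to find a 4-drawing.

By Koebe's theorem, the nodes can be represented by planar disks with disjoint interiors so that adjacent nodes have tangent disks. Map each node to the point (center, radius) in the upper half-space model of $\mathbb H^3$. Consider an edge whose disks have radii $r_1\ge r_2$. Its geodesic is a circular arc above the segment joining the centers. This segment has length at most $2r_1$, so the arc has height at most $3r_1$.

Given a point $p$, apply a similarity so that $p=(0,1)$. Suppose that the edge has Gromov product at most $w$ at $p$. By (4), its geodesic contains a point $(z,s)$ with $s\ge e^{-w-1}$ and $\|z\|\le e^{w+1}$. Thus $r_1\ge r_*:=e^{-w-1}/3$, and $z$ lies in one of the two disks.

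If $r_2\le1$, the larger disk is within 2 of $z$. Otherwise, both radii exceed $r_*$. In either case, one end of the edge has a disk of radius at least $r_*$ that comes within $e^{w+1}+2$ of the origin. Each such disk contains a disk of radius $r_*$ lying within $2e^{w+1}$ of the origin. Comparing areas, there are at most $36e^{4w+4}\le e^{4(w+2)}$ of them. ∎

### C.2 PROOF OF THEOREM 4.5 (THICK FAN)

**An embedding in the plane** Give each node a position $x$ and a weight $\omega$:

- $(x,\omega)=(4i,3)$ for $p_i$;
- $(x,\omega)=(4i+2,-\frac12)$ for the nodes added to the edge $p_ip_{i+1}$;
- $(x,\omega)=(0,5q)$ for the universal node.

Edges satisfy $|x-x'|<\omega+\omega'$, and non-edges satisfy the reverse strict inequality. Form a weighted tree from the segment $[0,4q]$ by attaching each node at its position with a pendant edge of length $6q-\omega$. In this tree, adjacent nodes of $F_q$ are at distance below $12q$, and non-adjacent nodes are at distance above $12q$.

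After scaling, every finite weighted tree embeds in $\mathbb H^2$ with distortion arbitrarily close to 1 (Sarkar, 2011). Hence $h(F_q)=2$.

**The curvature bound** Consider a perfect embedding in dimension $d$, where $q>e^{6d}$. Since $\alpha_1\ge q>(3e)^d$, the packing bound excludes $c\ge-1$. So we may view the embedding in $\mathbb H^d$, with threshold $r=\sqrt{-c}>1$.

Let $L=|p_ip_{i+1}|$. By (3), the common neighbors of $p_i$ and $p_{i+1}$ lie within $r-L/2+2$ of their midpoint. If $L\ge r-4$, Lemma A.1 covers these neighbors by $e^{6d}<q$ cliques. This is impossible, since $q$ of them are independent. Hence $|p_ip_{i+1}|<r-4$ for every $i$.

Put $u_i=|p_1p_i|$. Since $|p_{i-1}p_{i+1}|>r$, inequality (3) gives, for $2\le i<q$,

$$u_i+r<\max\{u_{i-1},u_{i+1}\}+(r-4)+2 .$$

As $u_1=0\le u_2$, induction yields $u_{i+1}>u_i+2$. So $u_q>2(q-2)$. The universal node forces $u_q\le2r$, and therefore $r>q-2$.

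Finally, let $c=-\log^2q$. Since $\alpha_k\le q^2$ for all $k$, we have $D_c(F_q)\le2$. Since $\log q\le q-2$, the bound just proved gives $\dim_c(F_q)\ge\frac16\log q$. ∎
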